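# Direct Effects under Network Interference with Arbitrarily Dependent Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that adapt to an unknown radius of interference usually assume independent treatments, although a network that carries the effects of a treatment tends to carry its adoption too. We replace independence by overlap: given all other treatments, each unit's odds of treatment are bounded. We then find the minimax rate for the average direct effect on the treated in two settings. In the first, each unit has its own interference function, with an unknown, treatment-dependent neighborhood of average size $D$, and the treatment law is known up to Kullback–Leibler error $H$. The rate over the worst such law is $\{D(1+H)/n\}^{1/3}$. A masked propensity score attains it without using the network. The exponent $1/3$ is unavoidable even if the design is known and each unit is affected by at most one other. In the second setting, the treatment law is entirely unknown, and units share an interference function with $s$ patterns, each of which gains or loses at most $\Delta$ units when one treatment changes. The rate is $n^{-1/2}+s\Delta/n$, and matching gives root-$n$ normal inference when $s\Delta=o(\sqrt n)$. A balancing estimator does the same when the exposure mapping is learned from the data.

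## 1 Introduction

When units are connected, the treatment of one can change the outcome of another. The same connections often determine who is treated. People get vaccinated when their friends do, farmers copy their neighbors, and applicants compete for a limited number of places. Treated and untreated units then face different treated neighborhoods, and comparing them mixes the direct effect with interference.

If the relevant neighborhoods were known, one could adjust for them. Belloni, Fang and Volfovsky (2022), henceforth BFV, point out that the radius of interference is typically unknown, varies across units, and depends on the treatments themselves. They represent interference by a context tree and show that an augmented inverse probability weighted (AIPW) estimator is root-$n$ normal. That result requires conditionally independent treatments and a propensity score estimated at a nearly parametric rate. For dependent treatments they offer a slower regression estimator with no distribution theory. They also leave open unobserved graphs, non-additive effects, and learning the map from neighborhoods to patterns.

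This paper determines what can be estimated, and how fast, when the radius is unknown and the treatments are dependent. We impose no Markov property, mixing condition or decay of correlations on the treatments.

### 1.1 Recent developments beyond independent treatments

With independent assignments, inverse probability weighting tolerates a great deal of unknown interference (Sävje, Aronow and Hudgens, 2021; Li and Wager, 2022; Leung, 2022). Sävje, Aronow and Hudgens also show that the usual estimators can fail under paired randomization. Their guarantee for general designs assumes vanishing mixing coefficients. Owusu and Avila Márquez (2026) describe the bias of standard identification formulas under dependent assignments and bound it by a sensitivity analysis.

Positive results have required more structure. Tchetgen Tchetgen, Fulcher and Shpitser (2021) use parametric Markov random fields. Cattaneo, He and Yu (2025) study Curie–Weiss assignments with smooth anonymous interference. Leung and Loupos (2022) allow peer effects in selection that decay with distance, and assume rates for the fitted nuisance functions. Recent work on machine learning with networks uses mixing and stability (Cao and Leung, 2025) or known neighborhoods in randomized experiments (Yu, Zhao and Liu, 2026). The minimax theories of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) concern an experimenter who knows the interference structure and chooses the design.

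### 1.2 Our contribution

Our first result is that overlap is enough. For every known design with overlap, we construct weights that estimate the direct effect under unknown, unit-specific interference. The network need not be observed and effects need not be additive. The marginal propensity score does not achieve this, and neither does the propensity score given all other treatments. We condition on all treatments except a small random set. If the design is only known approximately, the Kullback–Leibler error of a working model is all that matters.

The resulting rate is a cube root, and we prove that it is optimal. With independent treatments, unknown neighborhoods allow the rate $n^{-1/2}$. With dependent treatments and known neighborhoods, the rate is again $n^{-1/2}$. The two difficulties together give $n^{-1/3}$. The following familiar situation produces the lower bound.

**Example 1 (A program with a soft quota).** Each school aims to enroll half of its students and usually misses by only a few. A participant then has slightly fewer participating schoolmates than a nonparticipant, so comparisons within a school are biased. Correcting this bias requires variation in total enrollment, which the quota suppresses.

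Our second result concerns the model of BFV, in which units share an interference function. There, root-$n$ inference needs no model for the treatments at all. Matching on the deepest available pattern has a remainder of order $s\Delta/n$, and no estimator does better. A balancing estimator extends this to any finite class of exposure mappings. If the treatments happen to be independent and the errors homoskedastic, it is at least as precise as the infeasible AIPW estimator of BFV.

Several ingredients are borrowed. Conditioning on everything outside a sparse set goes back to the coding sets of Besag (1974) and appears in the randomization tests of Aronow (2012). Sequential weights are standard for longitudinal data (Robins, Hernán and Brumback, 2000), and Hölder's inequality across classes is from Janson (2004). The balancing estimator adapts Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021), with an offset in the manner of Liang, Rakhlin and Sridharan (2015). Perturbing the treatment law and the outcomes together in a lower bound is in the spirit of Robins et al. (2009).

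## 2 Setup

There are $n\ge2$ units. The network $G$, the covariates and the response functions $y_i$ below are held fixed, and $P$ denotes the conditional law of the treatment vector $Z\in\{0,1\}^n$.

**Assumption 1 (Potential Outcome Model).** We observe $Y_i=y_i(Z)+\epsilon_i$, where $y_i:\{0,1\}^n\to[0,1]$. Given $Z$, the errors are independent, centered, and satisfy $\mathbb E[e^{\lambda\epsilon_i}\mid Z]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

The case $\sigma=0$ is the design-based model with arbitrary bounded potential outcomes. Write $f_i(z)=y_i(0,z_{-i})$ for the interference function, $\tau_i(z)=y_i(1,z_{-i})-f_i(z)$ for the direct effect, and $N_1=\sum_iZ_i$. The average direct effect on the treated is

$$\tau=\frac{n}{N_1}\,\theta,\qquad \theta=\frac1n\sum_{i=1}^nZ_i\,\tau_i(Z).$$

Effects are *additive* if $\tau_i$ does not depend on $z$. In that case $\tau$ is the estimand of BFV.

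Fix a known $\kappa>1$. Let $\mathcal P_\kappa$ be the set of laws on $\{0,1\}^n$ with $P(z)\le\kappa P(z')$ whenever $z$ and $z'$ differ in one coordinate.

**Assumption 2 (Joint Overlap).** $P\in\mathcal P_\kappa$.

In statistical physics this is called uniformly finite energy. The set $\mathcal P_\kappa$ is closed under mixtures. Summing the defining inequality over unobserved coordinates shows that the odds of $Z_i=1$, given any subset of the other treatments, lie in $[1/\kappa,\kappa]$.

In particular, $N_1$ stochastically dominates a Binomial$(n,1/(1+\kappa))$ variable. So $n/N_1$ is bounded except with exponentially small probability. We state rates for $\theta$ and put $\hat\tau=n\hat\theta/N_1$.

**Example 2 (Dependent treatments).** Assumption 2 holds for the Ising law $P(z)\propto\exp(\sum_i\alpha_iz_i+\sum_{i<j}J_{ij}z_iz_j)$ if $|\alpha_i|+\sum_j|J_{ij}|\le\log\kappa$ for all $i$. This allows phase transitions. It holds for any assignment rule followed by independent reversals of each treatment with probability $1/(1+\kappa)$. It also holds for independent groups of even size $b$, each with the *quota law*

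$$Q_b(z)\propto\beta^{|S-b/2|},\qquad S=\sum_{j=1}^bz_j,\qquad 1/\kappa\le\beta<1. \tag{1}$$

The next two assumptions are used only in the first setting.

**Assumption 3 (Average Reach of Interference).** There are functions $a_{ij}\ge0$ and a number $D\ge1$ such that, for all $i,z,z'$,

$$|f_i(z)-f_i(z')|\le\sum_{j\ne i}a_{ij}(z)\,1\{z_j\ne z_j'\},\qquad \frac1n\sum_i\sum_{j\neq i}\mathbb E\,a_{ij}(Z)\le D.$$

**Example 3 (Treatment-dependent radius).** Suppose, as in BFV, that $f_i(z)$ is determined by the treatments within $m_i(z)$ hops of $i$. Let $a_{ij}(z)$ indicate that $j$ lies in this ball. Then $D$ bounds the average expected size of the ball, and the radius may be unbounded. If instead $f_i(z)=c_i+\sum_jc_{ij}z_j$, as in the linear-in-means model, take $a_{ij}=|c_{ij}|$.

**Assumption 4 (Working Model for Treatments).** For a known $Q\in\mathcal P_\kappa$, we have $\mathrm{KL}(P\|Q)\le H$.

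An experiment has $Q=P$ and $H=0$. In an observational study, $Q$ can be a mixture over a model, as in Yang and Barron (1999).

**Example 4 (Unknown peer effects in selection).** Suppose $P$ belongs to a family $P_\vartheta(z)\propto\exp(\vartheta'\psi(z))$ contained in $\mathcal P_\kappa$, with $\vartheta$ ranging over a subset of $[-1,1]^d$ and $\|\psi(z)\|_\infty\le n^2$. Then Assumption 4 holds with $H=2+d\log(2dn^2)$. The parameter $\vartheta$ need not be consistently estimable.

## 3 Estimators

All of our estimators use weights with $w_i=1$ for treated units. Since $Y_i=f_i(Z)+Z_i\tau_i(Z)+\epsilon_i$, any such weights and any numbers $\hat f_i$ satisfy

$$\frac1n\sum_iw_i(Y_i-\hat f_i)-\theta=\frac1n\sum_iw_i\epsilon_i+\mathrm{Rem},\qquad \mathrm{Rem}=\frac1n\sum_iw_i\{f_i(Z)-\hat f_i\}. \tag{2}$$

The task is to choose the weights of the controls so that Rem is small. The two obvious choices fail.

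**Example 5 (The usual propensity scores).** Take $\hat f=0$ and $w_i=Z_i-(1-Z_i)e_i/(1-e_i)$, under the quota law (1). With $e_i=P(Z_i=1)$ and $b=2$, the estimator is inconsistent when each unit responds to its partner. With $e_i=P(Z_i=1\mid Z_{-i})$ and $b=n$, it is inconsistent even without interference.

### 3.1 Masked Propensity Score

Given a partition of the units into folds, the *mask* $M_i$ consists of the units $j\ge i$ in the fold of $i$. Let $Z_{-M_i}$ denote the treatments outside the mask, and define

$$q_i=Q(Z_i=1\mid Z_{-M_i}),\qquad U_i=Z_i-(1-Z_i)\frac{q_i}{1-q_i}. \tag{3}$$

Thus $q_i$ is the mean of a synthetic treatment for $i$, obtained by redrawing the masked treatments from $Q$. Note that $|U_i|\le\kappa$. Put $C_0=\kappa\sqrt{2(1+\sigma^2)}$, $L=\lceil\log_2n\rceil$ and $\Lambda=1+H+\log(1+L)$.

**Algorithm 1. Masked weighting**

**Step 1.** Draw independent uniform variables $V_i$ on $(0,1)$. For an integer $K\ge1$, put unit $i$ in fold $\lceil KV_i\rceil$.

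**Step 2.** Compute (3) and set $\hat\theta_K=n^{-1}\sum_iU_iY_i$.

**Step 3** (if $D$ is unknown). Fix $\delta\in(0,1/2)$. For $\ell=0,\dots,L$, let

$$t_\ell=\frac{C_0}{\delta}\sqrt{\frac{2^\ell\Lambda}{n}},\qquad A_\ell=\max_{\ell\le\ell'\le L}\big(|\hat\theta_{2^\ell}-\hat\theta_{2^{\ell'}}|-2t_{\ell'}\big)_+ .$$

Return $\hat\theta^{\rm ad}=\hat\theta_{2^{\hat\ell}}$, where $\hat\ell$ minimizes $A_\ell+2t_\ell$.

With many folds, the mask of a unit rarely meets its neighborhood. With few folds, the error is a sum of few martingales. Step 3 balances the two by the method of Goldenshluger and Lepski (2011).

### 3.2 Matching on the Tree of Patterns

Following BFV, the pattern of unit $i$ at depth $k$ is a known summary of its $k$-hop neighborhood, such as the number of treated units at each distance up to $k$. It may include discrete covariates, and it does not depend on $z_i$. Each pattern determines the shallower ones, so the patterns form a tree with a common root. We say that $i$ *has pattern* $g$ if its path in this tree passes through $g$. Let $\bar\kappa=\lceil2\kappa\rceil$.

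**Algorithm 2. Deepest-first matching**

**Step 1.** Visit the patterns in order of decreasing depth. At $g$, match unmatched treated units with pattern $g$ to controls with pattern $g$ for as long as possible. Use each control at most $\bar\kappa$ times in total, and break ties by index.

**Step 2.** For a control, let $-w_i$ be the number of times it is used. Return $\hat\theta^{\rm M}=n^{-1}\sum_iw_iY_i$.

The algorithm selects no radius and fits no propensity score.

### 3.3 Balancing with a Learned Pattern Map

Let $\mathcal F$ be a finite class of candidate interference functions $g=(g_1,\dots,g_n)$ with values in $[0,1]$. Suppose that for every candidate, $g_i$ depends only on the treatments in a set $\mathcal N_i\not\ni i$ with $|\mathcal N_i|\le\Delta$, where $\Delta\ge1$ is an integer. Write $\|h\|_c^2=\sum_i(1-Z_i)h_i(Z)^2$ and

$$\Gamma(w)=\max_{h\in\mathcal F-\mathcal F}\Big\{\sum_iw_ih_i(Z)-\|h\|_c^2\Big\}\ \ge0 .$$

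**Algorithm 3. Balancing**

**Step 1.** Let $\hat f\in\mathcal F$ minimize $\sum_i(1-Z_i)(Y_i-g_i(Z))^2$.

**Step 2.** Fix $\rho>0$. Let $w$ minimize $\Gamma(w)+\rho\sum_iw_i^2$ subject to $w_i=1$ for treated units and $w_i\in[-\kappa,0]$ for controls.

**Step 3.** Return $\hat\theta^{\rm B}=n^{-1}\sum_iw_i(Y_i-\hat f_i(Z))$.

In Algorithms 2 and 3 the weights do not use the outcomes, so no sample splitting is needed.

## 4 Theoretical Results

Constants $C$ and $c$ are positive and depend only on $\kappa$ and $\sigma$.

### 4.1 Minimax Rate under Unit-Specific Interference

**Theorem 4.1.** *Suppose that Assumptions 1, 3 and 4 hold.*

*(a) For every $K\geq 1$,*

$$\mathbb E|\hat\theta_K-\theta|\le\frac{\kappa D}{K}+C_0\sqrt{\frac{K(1+H)}{n}} .$$

*If $D(1+H)\le n$ and $K=\lceil\{nD^2/(1+H)\}^{1/3}\rceil$, this is at most $C\{D(1+H)/n\}^{1/3}$.*

*(b) If $D\Lambda\le n$, then $|\hat\theta^{\rm ad}-\theta|\le C\delta^{-1}(D\Lambda/n)^{1/3}$ with probability at least $1-2\delta$.*

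For a known design with overlap, $D=o(n)$ therefore suffices for consistency. Part (a) and Markov's inequality give finite-sample confidence intervals when $D$ and $H$ are given. Part (b) adapts to $D$ at the price of adding a term of order $\log\log n$ to $H$.

The next theorem shows that the rate in (a) is optimal in all three parameters.

**Theorem 4.2.** *There is $n_0=n_0(\kappa)$ with the following property. Let $n\ge n_0$, $D\ge1$, $H\ge0$ and $D(1+H)\le n$. There are a network $G$ and a law $Q\in\mathcal P_\kappa$ such that every estimator based on $(G,Q,Z,Y)$ satisfies*

$$\sup\ \mathbb E|\hat\theta-\theta|\ \ge\ c\left\{\frac{D(1+H)}{n}\right\}^{1/3}.$$

*The supremum is over models satisfying Assumptions 1–4 with binary outcomes, no noise and additive effects. It can be restricted further in either of two ways:*

*(i) each $f_i$ is constant or a nondecreasing function of the number of treated neighbors of $i$;*

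*(ii) when $D=1$, each $f_i$ depends on the treatment of at most one other unit.*

In (i), the network is observed and every radius is $0$ or $1$, but the analyst does not know which. Taking $D=1$ and $H=n-1$ shows that no estimator is uniformly consistent if neither the treatments nor the interference function is modeled.

The cube root needs both dependence and unknown neighborhoods.

**Proposition 4.3.** *Suppose that Assumptions 1 and 4 hold.*

*(a) If each $f_i$ depends only on a known set $\mathcal N_i$, and these sets have average size at most $D\ge1$, some estimator has $\mathbb E|\hat\theta-\theta|\le C\sqrt{D(1+H)\log n/n}$. The logarithm can be dropped if $\max_i|\mathcal N_i|\le D$.*

*(b) If Assumption 3 holds and $P=Q$ is a product law, then $\mathbb E|\hat\theta_K-\theta|\le C\sqrt{D/n}$ for every $K$.*

Part (b) is a standard covariance calculation, included for comparison.

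### 4.2 Root-$n$ Inference without a Treatment Model

A *pruning* is a nonrandom set $\mathcal T$ of patterns, none of which descends from another. Each unit has at most one pattern in $\mathcal T$, denoted $\mathcal T_i$. Let $I_{\mathcal T}$ be the set of units that have one. The approximation error is

$$r_{\mathcal T}=\frac1n\Big\{n-|I_{\mathcal T}|+\min_{\bar f:\mathcal T\to[0,1]}\sum_{i\in I_{\mathcal T}}|f_i(Z)-\bar f(\mathcal T_i)|\Big\}.$$

Let $\Delta_g$ be the largest number of units that gain or lose pattern $g$ when one treatment is switched.

**Theorem 4.4.** *Under Assumptions 1 and 2, the remainder in (2) for $\hat\theta^{\rm M}$ satisfies*

$$\mathbb E|\mathrm{Rem}|\le(1+\bar\kappa)\min_{\mathcal T}\Big\{\mathbb E\,r_{\mathcal T}+\frac1n\sum_{g\in\mathcal T}(1+\Delta_g)\Big\}.$$

If $s$ patterns with $\Delta_g\le\Delta$ describe the interference exactly, the remainder is $O(s(1+\Delta)/n)$. For $s$ equally frequent patterns, the bound of BFV for their regression estimator is of order $\sqrt{s\log n/n}$. Their AIPW theorem assumes independent treatments, and its Assumption 7(ii) implies $s(1+D_n)\log n=o(\sqrt n)$, where their $D_n$ plays the role of $\Delta$.

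**Example 6 (Distance to the nearest treated unit).** On a square lattice, let $f_i$ be a common, unknown function of the distance from $i$ to the nearest other treated unit. Let patterns record whether each distance contains a treated unit. Then $\mathbb E|\mathrm{Rem}|\le C(\log n)^{3/2}/n$ for every $P\in\mathcal P_\kappa$.

For Algorithm 3, put $r_{\mathcal F}=\min_{g\in\mathcal F}n^{-1}\sum_i|f_i(Z)-g_i(Z)|$.

**Theorem 4.5.** *Under Assumptions 1 and 2, the remainder in (2) for $\hat\theta^{\rm B}$ satisfies*

$$\mathbb E|\mathrm{Rem}|\le C\Big\{\mathbb E\,r_{\mathcal F}+\frac{\Delta\log|\mathcal F|}{n}+\rho\Big\}.$$

For instance, let $\mathcal F$ contain all decision trees with $s$ leaves, splits chosen from $p$ binary network features, and values on a grid of mesh $1/n$. Then $|\mathcal F|\le\{4p(n+1)\}^s$. The features, their order and the radius are all learned, and the middle term is $o(n^{-1/2})$ when $s\Delta\log(np)=o(\sqrt n)$.

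**Corollary 4.6.** *Suppose that Assumptions 1 and 2 hold with fixed $\kappa,\sigma$, and that $\mathrm{Var}(\epsilon_i\mid Z)\ge\underline\sigma^2>0$. Use Algorithm 2 or 3, and suppose that the corresponding bound in Theorem 4.4 or 4.5 is $o(n^{-1/2})$. Put $\Sigma=\sum_iw_i^2\mathrm{Var}(\epsilon_i\mid Z)$.*

*(a) We have $N_1\Sigma^{-1/2}(\hat\tau-\tau)\to N(0,1)$ in distribution.*

*(b) Let $\hat y_i$ be fitted values with $\sum_i(\hat y_i-\bar y_i(Z))^2=o_P(n)$ for some uniformly bounded functions $\bar y_i$. Then*

$$\widehat\Sigma:=\sum_iw_i^2(Y_i-\hat y_i)^2=\Sigma+\sum_iw_i^2\{y_i(Z)-\bar y_i(Z)\}^2+o_P(n).$$

*(c) Suppose also that the treatments are independent with propensities $e_i$, that the errors have common variance $\sigma_0^2$, and that $\Delta\log|\mathcal F|=o(n\rho)$. Then Algorithm 3 has*

$$\Sigma\le(1+o_P(1))\,\sigma_0^2\sum_i\Big\{Z_i-(1-Z_i)\frac{e_i}{1-e_i}\Big\}^2 .$$

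By (b), normal intervals with standard error $\widehat\Sigma^{1/2}/N_1$ are asymptotically valid even for constant fitted values. They are asymptotically exact for consistent ones. The sum in (c), times $\sigma_0^2$, is the corresponding variance of the AIPW estimator that knows both $f$ and the propensity score.

Neither remainder can be improved.

**Theorem 4.7.** *Let $\sigma>0$, and let $s,\Delta\ge1$ be integers with $s(1+\Delta)\le n$. There are a network, a pruning $\mathcal T$ of at most $2s+1$ patterns with $\Delta_g\le\Delta$, and a class $\mathcal F$ as in Section 3.3 with $|\mathcal F|=4^s$, such that every estimator satisfies*

$$\sup\ \mathbb E|\hat\theta-\theta|\ge c\Big(\frac1{\sqrt n}+\frac{s\Delta}{n}\Big).$$

*The supremum is over models satisfying Assumptions 1 and 2 with $N(0,\sigma^2)$ errors and $r_{\mathcal T}=r_{\mathcal F}=0$.*

The estimator here is allowed to know $\mathcal T$. Thus $s\Delta\asymp\sqrt n$ is the exact boundary for root-$n$ estimation, and Algorithm 2 reaches it without knowing the pruning.

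## 5 Additional Discussion and Extensions

Exchanging the labels of the treatments gives the effect on the untreated, and hence the average direct effect, provided the assumptions hold for $y_i(1,z_{-i})$ as well. When $\sigma=0$, one may replace $Y_j$ by the mean outcome of the neighbors of $j$. Then $\tau$ is the average spillover from a treated unit to its neighbors, and Theorem 4.1 applies with $D$ computed for the new outcomes.

The results have limits. Theorem 4.2 concerns the least favorable $Q$, and the best rate for each individual design remains open. Confidence intervals in Section 4.1 need bounds on $D$ and $H$. Section 4.2 needs errors that are independent given the treatments. Finally, Algorithm 2 is fast, but we claim no efficient implementation of Algorithms 1 and 3 for general $Q$ and $\mathcal F$.

## Appendix A. Proofs for Section 4

**Lemma A.1.** *Fix $Q\in\mathcal P_\kappa$ and a partition into nonempty folds $W_1,\dots,W_K$. Let $\Omega=(\sum_k|W_k|^{1/2})^2$, so that $n\le\Omega\le nK$. Let $h_i$ be a function of $Z_{-M_i}$ with $|h_i|\le1$, and put $\lambda_0=(1+\kappa)^{-3}$. Then, for all real $\lambda$,*

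$$\mathbb E_Q\exp\Big(\lambda\sum_iU_ih_i\Big)\le e^{\lambda^2\kappa^2\Omega/2}, \tag{4}$$

$$\mathbb E_Q\exp\Big(\frac{\lambda_0}{K}\sum_i\{U_ih_i-(1-Z_i)h_i^2\}\Big)\le1 . \tag{5}$$

*Proof.* Fix a fold. Reveal all treatments outside it, and then its own treatments in increasing order of index. Just before $Z_i$ is revealed, the known treatments are exactly $Z_{-M_i}$. By (3), the terms $U_ih_i$ of this fold are martingale differences bounded by $\kappa$. Hoeffding's lemma gives

$$\mathbb E_Q\exp\Big(\lambda\sum_{i\in W_k}U_ih_i\Big)\le e^{\lambda^2\kappa^2|W_k|/2}.$$

Hölder's inequality with exponents $(\Omega/|W_k|)^{1/2}$ proves (4).

Let $X_i=U_ih_i-(1-Z_i)h_i^2$. Then $|X_i|\le(1+\kappa)|h_i|$, and its conditional mean is $-(1-q_i)h_i^2\le-h_i^2/(1+\kappa)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_Q[e^{\lambda_0X_i}\mid Z_{-M_i}]\le1-\frac{\lambda_0h_i^2}{1+\kappa}+\lambda_0^2(1+\kappa)^2h_i^2=1 .$$

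Iterate within each fold, and apply Hölder's inequality with all exponents equal to $K$. ∎

**Lemma A.2.** *Suppose that $i\notin\mathcal N_i$ and $|\mathcal N_i|\le\Delta$ for all $i$ in a set $I$. Then $I$ can be split into at most $2\Delta+1$ folds so that no $i$ shares a fold with a member of $\mathcal N_i$.*

*Proof.* Join each $i\in I$ to the members of $\mathcal N_i\cap I$. Any $t$ vertices span at most $\Delta t$ edges, so every subgraph has a vertex of degree at most $2\Delta$. Remove such a vertex, color the rest by induction, and give it a free color. ∎

### A.1 Proofs for Section 4.1

**Proof of Theorem 4.1.**

*Step 1: A fixed partition.* Let $\tilde f_i$ be the value of $f_i$ after the coordinates of $Z$ in $M_i$ are set to zero. It is a function of $Z_{-M_i}$. By (2) and Assumption 3,

$$\Big|\frac1n\sum_iU_iY_i-\theta\Big|\le\kappa B+\frac{|R|}{n}, \tag{6}$$

where

$$B=\frac1n\sum_i\sum_{j\ne i}a_{ij}(Z)1\{i,j\text{ share a fold}\},\qquad R=\sum_iU_i(\tilde f_i+\epsilon_i).$$

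Extend $Q$ to a law of $(Z,\epsilon)$ by using the true conditional law of $\epsilon$ given $Z$, with $\epsilon=0$ off the support of $P$. The divergence between the two joint laws is still at most $H$. Integrating out the errors and applying (4) gives $\mathbb E_Qe^{\lambda R}\le\exp(\lambda^2C_0^2\Omega/4)$.

We use the variational inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$. Taking $X=\lambda|R|$ and optimizing over $\lambda>0$ yields

$$\mathbb E_P|R|\le C_0\sqrt{\Omega(H+\log2)} . \tag{7}$$

*Step 2: Part (a).* The random folds are independent of the data, and two units share one with probability $1/K$. Hence $\mathbb EB\le D/K$. Combine this with (6), (7) and $\Omega\le nK$. Under the stated condition, $x=\{nD^2/(1+H)\}^{1/3}\ge1$. So $x\le K\le2x$, and both terms have the claimed order.

*Step 3: Part (b).* Let $B_\ell,R_\ell$ correspond to $K=2^\ell$. The partitions are nested, so $B_\ell$ is nonincreasing. Put $R^*=\max_\ell|R_\ell|/(C_0\sqrt{n2^\ell})$. Then $\mathbb E_Qe^{\lambda R^*}\le2(L+1)e^{\lambda^2/4}$ for $\lambda>0$, and the variational inequality gives $\mathbb E_PR^*\le\sqrt\Lambda$. By Markov's inequality, with probability at least $1-\delta$,

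$$|\hat\theta_{2^\ell}-\theta|\le\kappa B_\ell+t_\ell\quad\text{for all }\ell .$$

On this event $A_\ell\le2\kappa B_\ell$. The definition of $\hat\ell$ gives, for every $\ell$,

$$|\hat\theta^{\rm ad}-\hat\theta_{2^\ell}|\le A_{\ell\wedge\hat\ell}+2t_{\ell\vee\hat\ell}\le2(A_\ell+2t_\ell).$$

Thus $|\hat\theta^{\rm ad}-\theta|\le5(\kappa B_\ell+t_\ell)$. Now $x=(nD^2/\Lambda)^{1/3}$ lies in $[1,n]$. Choose $\ell$ with $x\le2^\ell<2x$, and use that $B_\ell\le D/(\delta2^\ell)$ with probability at least $1-\delta$. ∎

**Proof of Theorem 4.2.** We construct two priors, one with interference and one without, that are hard to distinguish. We treat (i) and (ii) together. All constants in this proof depend only on $\kappa$.

*Step 1: The design.* Let $\eta_*=\{D(1+H)/n\}^{1/3}\in[n^{-1/3},1]$. Let $\eta=c_1\eta_*$, where $c_1\le1/6$ is a small constant. Put $b=2\lceil D/(4\eta_*)\rceil$ and $J=\lfloor n/b\rfloor$. Since $1\le D/\eta_*\le n$, for $n\ge4$ we have

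$$b\le n,\qquad Jb\ge n/2,\qquad \eta b\le3c_1D,\qquad J\eta^2\le2c_1^2(1+H). \tag{8}$$

Let $G$ consist of $J$ cliques of size $b$, called groups. The remaining units are isolated, have outcome zero, and receive independent fair treatments.

Under $Q$, groups are independent and follow (1) with $\beta=\kappa^{-1/2}$. The central binomial coefficient is the largest, so $Q_b(S=b/2+k)\le\beta^{|k|}Q_b(S=b/2)$. Therefore

$$Q_b(S=b/2)\ge\pi_0:=\frac{1-\beta}{1+\beta},\qquad \mathbb E_Q(S-b/2)^2\le C. \tag{9}$$

*Step 2: A prior with interference.* A *responsive* unit has no direct effect. Its outcome, and a probability $\alpha$, are defined as follows.

- In case (i), the outcome indicates that at least $b/2$ other members of its group are treated. Set $\alpha=\eta$ and $\phi(t)=\eta1\{t\ge b/2\}$.
- In case (ii), the outcome is the treatment of one other member, chosen uniformly and independently. Set $\alpha=\eta(b-1)$ and $\phi(t)=\eta t$.

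In both cases, $\phi(t)/\alpha$ is the mean outcome of a responsive unit with $t\in\{0,\dots,b-1\}$ treated neighbors, and $0\le\phi\le\alpha\le1/2$. Extend $\phi$ by $\phi(-1)=\phi(0)$ and $\phi(b)=\phi(b-1)$. Its increments lie in $[0,\eta]$, and $\phi(b/2)-\phi(b/2-1)=\eta$. Write $\Phi(S)=(\phi(S),\phi(S-1))$.

Fix a Lipschitz probability density $\nu$ on $\mathbb R^2$ that vanishes outside $[0,1/2]^2$. Under prior 1, take $P=Q$. Independently for each group, toss a fair coin $A\in\{0,1\}$.

- If $A=0$, draw $(u,v)$ uniformly on $[0,1]^2$. Units have no interference, and their untreated and treated outcomes are independent Bernoulli$(u)$ and Bernoulli$(v)$.
- If $A=1$, draw $(u,v)$ from $\nu$. Each unit is independently responsive with probability $\alpha$. The others have no interference, and their two outcomes are independent Bernoulli$(u/(1-\alpha))$ and Bernoulli$(v/(1-\alpha))$.

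Put $\mu=(\mu^0,\mu^1)=(u,v)+A\Phi(S)$. Given $Z$ and all the variables $(A,u,v)$, the observed outcomes are independent Bernoulli$(\mu^{Z_i})$. Under the same conditioning, the effects $\tau_i$ are independent with mean $v-u$. Given $Z$ alone, the vectors $\mu$ of different groups are independent, with density

$$p_S(\mu)=\tfrac12+\tfrac12\nu(\mu-\Phi(S)),\qquad\mu\in[0,1]^2 .$$

This density is at least $1/2$ and satisfies $|p_S(\mu)-p_{S'}(\mu)|\le C\eta|S-S'|$.

*Step 3: A prior without interference.* Let $\bar p(\mu)=\mathbb E_Qp_S(\mu)$. Under prior 0, draw $\mu_1,\dots,\mu_J$ independently from $\bar p$. Units in group $j$ have no interference, and their two outcomes are independent Bernoulli$(\mu_j^0)$ and Bernoulli$(\mu_j^1)$. Define the law

$$P_\mu(z)=Q(z)\prod_{j=1}^J\frac{p_{S_j}(\mu_j)}{\bar p(\mu_j)} .$$

Switching one treatment changes $P_\mu$ by a factor of at most $\sqrt\kappa(1+C\eta)$. So $P_\mu\in\mathcal P_\kappa$ for small $c_1$. Bound the divergence of each group by its chi-squared divergence. By (8) and (9), for every $\mu$,

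$$\mathrm{KL}(P_\mu\|Q)\le\sum_j\frac{\mathrm{Var}_Q\{p_{S_j}(\mu_j)\}}{\bar p(\mu_j)^2}\le CJ\eta^2\le C'c_1^2(1+H). \tag{10}$$

If $H\ge1$, let prior 0 use $P=P_\mu$. For small $c_1$, Assumption 4 holds by (10). The law of $(Z,\mu)$ is then identical under the two priors.

If $H<1$, let prior 0 use $P=Q$. The divergence of the law of $(Z,\mu)$ under prior 1 from its law under prior 0 is the average of the left side of (10). By Pinsker's inequality, their total variation distance is at most $\pi_0/16$ for small $c_1$.

The conditional law of $Y$ given $(Z,\mu)$ is the same under both priors. In either case, the two laws of $(Z,\mu,Y)$ are therefore within $\pi_0/16$ in total variation.

*Step 4: Separation.* Define

$$\Psi=\frac1n\sum_jS_j(\mu_j^1-\mu_j^0),\qquad \Xi=\frac1n\sum_jA_jS_j\{\phi(S_j)-\phi(S_j-1)\}\in[0,\eta].$$

Given $Z$ and the group variables, $\theta$ has mean $\Psi$ under prior 0 and mean $\Psi+\Xi$ under prior 1. Its conditional variance is at most $1/n$ under both. By (8) and (9),

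$$\mathbb E_1\Xi\ge\frac Jn\cdot\frac12\cdot\frac b2\,\eta\,\pi_0\ge\frac{\pi_0\eta}{8}.$$

Take any estimator, which we may assume lies in $[-1,1]$. Let $X$ be the projection of $\hat\theta-\Psi$ onto $[0,\eta]$. It is a function of $(Z,\mu,Y)$ and any independent randomization. Hence

$$\mathbb E_0|\hat\theta-\theta|+\mathbb E_1|\hat\theta-\theta|\ge\mathbb E_0X+\mathbb E_1(\Xi-X)-\frac2{\sqrt n}\ge\frac{\pi_0\eta}{16}-\frac2{\sqrt n}. \tag{11}$$

*Step 5: Membership in the model.* Assumption 3 holds under prior 0, and under prior 1 in case (ii). In case (i), it holds whenever there are at most $2n\eta$ responsive units, because $2\eta b\le D$. By Chernoff's bound this fails with probability at most $e^{-n\eta/3}$. Discarding that event costs at most $2e^{-n\eta/3}$ in (11). Since $\eta\ge c_1n^{-1/3}$, both subtracted terms are $o(\eta)$, uniformly in $D$ and $H$. ∎

**Proof of Proposition 4.3.** (a) If no $i$ shares a fold with a member of $\mathcal N_i$, then $\tilde f_i=f_i(Z)$. By (7), the expected error is at most $C_0\sqrt{\Omega(1+H)}/n$. When all the sets have size at most $D$, Lemma A.2 gives $\Omega\le(2D+1)n$.

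In general, let $n_\ell$ be the number of units with $2^\ell\le1+|\mathcal N_i|<2^{\ell+1}$. Lemma A.2 splits these units into at most $2^{\ell+2}$ folds. By Cauchy–Schwarz,

$$\Omega\le\Big(\sum_\ell\sqrt{2^{\ell+2}n_\ell}\Big)^2\le4(1+\log_2n)(1+D)n .$$

(b) Now $q_i=e_i=P(Z_i=1)$. Let $\partial_jf_i$ be the change in $f_i$ when $z_j$ goes from $0$ to $1$. For $i\ne j$, conditioning on the other treatments gives

$$\mathbb E[U_if_iU_jf_j]=e_ie_j\,\mathbb E[\partial_jf_i\,\partial_if_j]\le\mathbb E\,a_{ij}(Z).$$

Thus (2) has second moment at most $\{\kappa^2(1+\sigma^2)+D\}/n$. ∎

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.4.** Fix $\mathcal T$. For a pattern $g$, let $I_i(z)$ indicate that $i$ has pattern $g$, and put

$$X_g(z)=\sum_iI_i(z)\{z_i-\bar\kappa(1-z_i)\}.$$

*Step 1: Counting poor matches.* Until Algorithm 2 finishes with $g$, units with pattern $g$ are matched only to each other. When it finishes, either all treated units with pattern $g$ are matched or all such controls are exhausted. So exactly $X_g(Z)_+$ of these treated units receive no match with pattern $g$.

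The quantity $n\,\mathrm{Rem}$ is the sum over treated $i$ of $f_i-f_{i'}$, where $i'$ is the match of $i$ and $f_{i'}=0$ if there is none. Each term is at most $1$ in absolute value. If $i$ and $i'$ share $g\in\mathcal T$, the term is at most $|f_i-\bar f(g)|+|f_{i'}-\bar f(g)|$ in absolute value. Each control occurs at most $\bar\kappa$ times, so

$$n|\mathrm{Rem}|\le\bar\kappa\,n\,r_{\mathcal T}+\sum_{g\in\mathcal T}X_g(Z)_+ .$$

*Step 2: Switching one treatment.* This step resembles the argument of Chatterjee (2007). Write $X=X_g$. One switch changes $X$ by at most $(1+\bar\kappa)(1+\Delta_g)$. Set $\lambda=\log2/\{(1+\bar\kappa)(1+\Delta_g)\}$.

Pair each $z$ having $z_i=1$ with the vector obtained by setting $z_i=0$. This leaves $I_i$ unchanged, so Assumption 2 gives

$$\mathbb E[Z_iI_ie^{\lambda X}]\le2\kappa\,\mathbb E[(1-Z_i)I_ie^{\lambda X}].$$

Summing over $i$ and using $2\kappa\le\bar\kappa$ yields $\mathbb E[Xe^{\lambda X}]\le0$. Therefore

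$$\mathbb EX_+\le\mathbb E[X_+e^{\lambda X}]\le\mathbb E[X_-e^{\lambda X}]\le\sup_{x\ge0}xe^{-\lambda x}=\frac1{e\lambda}\le(1+\bar\kappa)(1+\Delta_g).\qquad∎$$

**Proof of Theorem 4.5.**

*Step 1: Good weights exist.* Use Lemma A.2 to form at most $2\Delta+1$ folds, and define $U$ by (3) with $Q=P$. These weights are unknown, but they are feasible in Algorithm 3. Since $\mathcal N_i\cap M_i=\emptyset$, inequality (5) applies to every $h\in\mathcal F-\mathcal F$. Summing it over $h$ and using Jensen's inequality gives

$$\mathbb E\,\Gamma(U)\le\frac{2(2\Delta+1)}{\lambda_0}\log|\mathcal F| . \tag{12}$$

The optimality of $w$ and the inequality $\Gamma\ge0$ imply

$$\Gamma(w)\le\Gamma(U)+\rho\kappa^2n,\qquad\sum_iw_i^2\le\sum_iU_i^2+\Gamma(U)/\rho . \tag{13}$$

*Step 2: Least squares.* Condition on $Z$. Let $f^*$ attain $r_{\mathcal F}$, put $\hat h=\hat f-f^*$, and write $\langle\epsilon,h\rangle_c=\sum_i(1-Z_i)\epsilon_ih_i(Z)$. The least squares property gives $\|\hat h\|_c^2\le2\langle\epsilon,\hat h\rangle_c+2nr_{\mathcal F}$. Hence

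$$\|\hat h\|_c^2\le\max_{h\in\mathcal F-f^*}\{4\langle\epsilon,h\rangle_c-\|h\|_c^2\}+4nr_{\mathcal F}.$$

If $\sigma>0$, each term in braces, divided by $8\sigma^2$, has exponential moment at most one. The maximum therefore has conditional mean at most $8\sigma^2\log|\mathcal F|$. This also holds for $\sigma=0$.

*Step 3: The remainder.* The class $\mathcal F-\mathcal F$ is symmetric, so

$$n|\mathrm{Rem}|\le\kappa\,nr_{\mathcal F}+\Big|\sum_iw_i\hat h_i\Big|\le\kappa\,nr_{\mathcal F}+\Gamma(w)+\|\hat h\|_c^2 .$$

Take expectations and use (12), (13) and Step 2. ∎

**Proof of Corollary 4.6.** The weights are bounded functions of $Z$. With probability tending to one, $\Sigma\ge\underline\sigma^2N_1\ge\underline\sigma^2n/(2+2\kappa)$. The errors have bounded third moments, so the Berry–Esseen theorem applies to $\Sigma^{-1/2}\sum_iw_i\epsilon_i$ conditionally on $Z$. Since $n\,\mathrm{Rem}=o_P(\sqrt n)$, part (a) follows from (2).

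For (b), Cauchy–Schwarz shows that replacing $\hat y_i$ by $\bar y_i(Z)$ changes $\widehat\Sigma$ by $o_P(n)$. The resulting sum has the stated conditional mean and conditional variance $O(n)$.

For (c), independence gives $q_i=e_i$ in (3). Apply (12), (13) and $\sum_iU_i^2\ge N_1$. ∎

**Proof of Theorem 4.7.** Take $s$ cliques of size $1+\Delta$, with the remaining units isolated. The pattern of a unit records the label of its clique and the parity of its number of treated neighbors. Isolated units share one further pattern. These patterns form $\mathcal T$. Let $\mathcal F$ consist of the binary functions of the pattern that vanish on isolated units.

Write $\xi_i=2z_i-1$, let $\chi_j$ be the product of the $\xi_i$ over clique $j$, and put $\zeta=(\kappa-1)/(\kappa+1)$. In the following two priors, isolated units have $y_i=0$.

Under the first prior, draw independent fair signs $\omega_j$. For $i$ in clique $j$, set

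$$P(z)=2^{-n}\prod_j(1+\zeta\omega_j\chi_j),\qquad y_i(z)=\tfrac12(1+\omega_j\chi_j\xi_i).$$

Then $P\in\mathcal P_\kappa$. The product $\chi_j\xi_i$ depends only on the parity of the treated neighbors of $i$, so $f\in\mathcal F$ and $\theta=0$. Put $u_j=\omega_j\chi_j(Z)$. Jointly, $Z$ is uniform, and the $u_j$ are independent signs with mean $\zeta$ that are independent of $Z$. Moreover $Y_i=(1+u_j\xi_i)/2+\epsilon_i$.

Under the second prior, take $P$ uniform, draw independent signs $u_j$ with mean $\zeta$, and set $y_i(z)=(1+u_j\xi_i)/2$. Again $f\in\mathcal F$, and the data have the same law as before. But now $\tau_i=u_j$, so $\mathbb E\theta=\zeta s(1+\Delta)/(2n)$. The two Bayes risks add up to at least this amount.

For the term $n^{-1/2}$, take $P$ uniform and compare $y_i=0$ with $y_i(z)=tz_i$, where $t=\min(\sigma,1)/\sqrt n$. The divergence between the data laws is at most $1/4$, so their total variation distance is at most $8^{-1/2}$. The projection argument in (11) shows that the two risks add up to at least $t(1/2-8^{-1/2})$. ∎

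## Appendix B. Proofs of Examples

**Example 4.** Cover $[-1,1]^d$ by $(2dn^2)^d$ cubes of side $1/(dn^2)$. Choose an admissible parameter from each cube that contains one, and let $Q$ be the uniform mixture of the chosen laws. Two parameters in one cube satisfy $|(\vartheta-\tilde\vartheta)'\psi|\le1$, so $P_\vartheta\le e^2P_{\tilde\vartheta}$. Thus $P_\vartheta\le e^2(2dn^2)^dQ$.

**Example 5.** For $b=2$, let $y_i(z)$ be the treatment of the partner of $i$. Then $\theta=0$ and $e_i=1/2$, but the estimator converges to $(\beta-1)/(2+2\beta)$.

For $b=n$, let $y_i\equiv1$ with no noise, so again $\theta=0$. When $S=n/2$, every control has conditional odds $\beta$, and the estimator equals $(1-\beta)/2$. By the argument for (9), this event has probability at least $(1-\beta)/(1+\beta)$.

**Example 6.** Let $\mathcal T$ contain the patterns "the nearest treated unit is at distance $k$" for $k\le k_0=\lceil C\sqrt{\log n}\rceil$. For large $n$, a ball of radius $k\le k_0$ contains between $k^2/2$ and $4k^2$ other units. Overlap gives $\mathbb E\,r_{\mathcal T}\le\{\kappa/(1+\kappa)\}^{k_0^2/2}\le1/n$ for a suitable $C$. Also $\sum_{g\in\mathcal T}(1+\Delta_g)\le5k_0^3$. Apply Theorem 4.4.
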